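# A Simpler Analysis of Online Threshold Learning for Consistent F-measure Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit FOFO, the online F-measure optimization algorithm of Liu, Zhang, Zhou and Yang. Their main theorem says that FOFO minimizes a $\sigma$-strongly convex function of the threshold at the rate $\widetilde O(\log(1/\delta)/(\sigma n))$, although $\sigma$ is unknown and the gradients are biased. Existing analyses of such adaptive multi-stage schemes locate a critical stage and treat the stages before and after it separately. We give a proof with no critical stage. Its key component is a short induction showing that every search interval of FOFO meets one fixed interval on which the derivative is small. The algorithm, the assumption and the rate, including its logarithmic factors, are unchanged. The proof also yields a stronger conclusion: the derivative at the output is $\widetilde O(1/\sqrt n)$, with no dependence on $\sigma$. The only results we quote are the inequalities of Hoeffding and Azuma.

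## 1 Introduction

A classifier with the best population F-measure is obtained by thresholding the posterior probability of the positive class. The best threshold $\theta_*$ is the root of an increasing function $q$ that depends on the data distribution [14]. Liu et al. [7] regard $q$ as the derivative of a $\sigma$-strongly convex function $Q$. Their algorithm FOFO minimizes $Q$ by stages of projected stochastic gradient descent (SGD), halving the step size and the search radius after each stage. Their main result [7, Theorem 3] is an $\widetilde O(1/(\sigma n))$ bound on the optimization error after $n$ examples.

The difficulty in the analysis is that **the search interval may lose $\theta_*$**, because it shrinks on a schedule that ignores $\sigma$. The proof in [7] therefore places $\sigma$ in a geometric grid, after checking that the grid is long enough, and reads off a critical stage. One argument shows that $\theta_*$ is retained until that stage. A second, with different comparison points, bounds the loss accumulated afterwards. A further case handles values of $\sigma$ below the grid.

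We avoid this difficulty by not tracking $\theta_*$. Let $\epsilon$ be the noise level of one stage, and define two deterministic points by $q(u_\pm)=\pm\epsilon$. **With high probability, the search interval always meets $[u_-,u_+]$.** Outside this interval the drift exceeds the noise, whatever the curvature and whatever the stage. Our contributions are as follows.

- We prove the main theorem of [7] by one induction that is the same at every stage. The grid, the critical stage, the cases on $\sigma$ and the separate analysis of late stages all disappear. Strong convexity enters only in the last line.
- We bound $|q|$ at the output independently of $\sigma$. This implies the rates of [7] for both the objective and the threshold.
- We deduce the F-measure consistency of FOFO directly, with an explicit rate.

**Table 1:** Comparison with existing analyses of methods that halve a search region.

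| | Method | Biased gradients | Critical stage | Separate bound for late stages |
|---|---|---|---|---|
| [11] | Multi-stage active learning | No | Yes | Yes |
| [1] | Multi-stage private optimization | No | Yes | Yes |
| [15] | Bisection by sign tests | No | No | No |
| [7] | FOFO | Yes | Yes | Yes |
| This work | FOFO | Yes | No | No |

## 2 Related Work

The related studies fall into three groups.

The first group analyzes the multi-stage scheme, which is due to Juditsky and Nesterov [6]. It was extended to error bound conditions in [8], and the proof in [7] follows [6]. Ramdas and Singh [11] use the scheme for one-dimensional active learning and describe it as a robust binary search, but their proof still selects a critical stage from the unknown growth constant. The most economical version that we know is that of Asi, Levy and Duchi [1]. They split the run where the minimizer leaves the search region, and then sum the later increases of the objective. The arguments of [1, 6, 8] work in any dimension. Ours uses the order of the real line, which is all that a threshold requires.

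The second group replaces the minimizer by a set of nearly optimal points. The closest idea to ours is that of Zhu, Chatterjee, Duchi and Lafferty [15, Section 3]. They show that bisection by repeated sign tests approaches the *flat set*, where the derivative is below the noise level. We borrow this invariant. Our observation is that FOFO, which performs no sign test, maintains it too: one applies the standard SGD inequality [16] at the two endpoints of the flat set. These endpoints also appear in a one-dimensional analysis of empirical risk minimization by Foster et al. [4]. In a similar spirit, Yang and Lin [13] analyze restarts through the nearest point of a sublevel set. Using monotonicity to move the derivative to the comparison point is a classical device of Minty [9].

The third group concerns the F-measure itself. The characterization of $\theta_*$ as a root is due to Zhao et al. [14]. Consistency of FOFO is obtained in [7] from a result of Narasimhan et al. [10]. Chzhen [3] proves finite-sample rates for a batch method, and our identity (8) is his Lemma 1 written at an arbitrary threshold. A recent preprint [12] reports $\widetilde O(n^{-1/2})$ regret, with explicit dependence on the posterior error, for a stochastic Dinkelbach-root method. We therefore claim no novelty for the order of our F-measure rate.

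## 3 Preliminaries and Notations

The examples $(\mathbf x_t,y_t)\in\mathcal X\times\{0,1\}$ are i.i.d. copies of $(\mathbf x,y)$. Write $\eta(\mathbf x)=\Pr(y=1\mid\mathbf x)$ and $\pi=\mathbb E\,\eta(\mathbf x)>0$. The F-measure of a classifier $f:\mathcal X\to\{0,1\}$ is
$$F(f)=\frac{2\,\mathbb E[\eta(\mathbf x)f(\mathbf x)]}{\pi+\mathbb E f(\mathbf x)},$$
and $F_*=\sup_fF(f)$.

**Definition 1.** *An algorithm is F-measure consistent if the F-measure of its output tends to $F_*$ in probability as $n\to\infty$.*

Let $\mathcal W=[0,1/2]$, $\rho_\theta=\Pr(\eta(\mathbf x)\ge\theta)$ and $\sigma=\pi+\min_{\theta\in\mathcal W}\rho_\theta$. We write $(a)_+=\max(a,0)$, $\mathbb I[\cdot]$ for an indicator, and $\Pi_I$ for the projection onto a closed interval $I$.

We use two concentration inequalities.

- **Hoeffding [5].** The mean of $t$ i.i.d. variables in $[0,1]$ differs from its expectation by more than $s$ with probability at most $2e^{-2ts^2}$.
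- **Azuma [2].** A sum of $T$ martingale differences, each at most $c$ in absolute value, exceeds $c\sqrt{2LT}$ with probability at most $e^{-L}$.

## 4 The FOFO Algorithm

The objective of [7] and its derivative are, for $\theta\in\mathbb R$,
$$Q(\theta)=\tfrac12\mathbb E\big[(\eta(\mathbf x)-\theta)_+^2\big]+\tfrac12\pi\theta^2,\qquad q(\theta)=\pi\theta-\mathbb E\big[(\eta(\mathbf x)-\theta)_+\big].$$
The following lemma reduces our task to making $|q|$ small.

**Lemma 1.** *The function $q$ is an increasing, $2$-Lipschitz bijection of $\mathbb R$. Its root $\theta_*$, the minimizer of $Q$, lies in $\mathcal W$. For every $\theta\in\mathcal W$,*
$$|\theta-\theta_*|\le\frac{|q(\theta)|}{\sigma},\qquad Q(\theta)-Q(\theta_*)\le\frac{q(\theta)^2}{\sigma}.$$

FOFO runs alongside an online learner that supplies an estimate $\widehat\eta_t:\mathcal X\to[0,1]$ of $\eta$ before example $t$ arrives. It also maintains $\widehat\pi_t=\frac1t\sum_{s\le t}y_s$. Algorithm 1 restates the threshold updates of [7, Algorithms 1 and 2]. A single stage is called SFO there, and its length $T$ is denoted by $n_0$.

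---

**Algorithm 1** FOFO$(n)$

1. Set $m=\lfloor\frac12\log_2\frac{2n}{\log_2n}\rfloor-1$, $\;T=\lfloor n/m\rfloor$, $\;R_k=2^{-k-1}$ and $\widehat\theta_0=0$.
2. For $k=1,\dots,m$:
   - Set $I_k=\mathcal W\cap[\widehat\theta_{k-1}-R_{k-1},\,\widehat\theta_{k-1}+R_{k-1}]$, $\;\gamma_k=R_{k-1}/\sqrt{10T}$ and $\theta_1=\widehat\theta_{k-1}$.
   - For $\tau=1,\dots,T$, with $t=(k-1)T+\tau$, compute
   $$g_\tau=\widehat\pi_t\theta_\tau-(\widehat\eta_t(\mathbf x_t)-\theta_\tau)_+,\qquad\theta_{\tau+1}=\Pi_{I_k}(\theta_\tau-\gamma_kg_\tau).$$
   - Set $\widehat\theta_k=\frac1{T+1}\sum_{\tau=1}^{T+1}\theta_\tau$, which lies in $I_k$.
3. Return $\widehat\theta_m$.

---

As in [7], we take $n>100$. Then $16\le 2n/\log_2n\le n$, and the definitions give
$$1\le m\le\tfrac12\log_2n,\qquad T\ge\frac n{2m}\ge\frac n{\log_2n},\qquad R_m\le\sqrt{\frac{2\log_2n}{n}}.\tag{1}$$

## 5 Convergence and Consistency Results

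This section states the results, and the supplement below proves all of them. We use the hypothesis of [7, Theorems 2 and 3], writing $K$ for the constant $C\kappa$ there.

**Assumption 1.** *For each $t$ and each $\delta'\in(0,1)$, with probability at least $1-\delta'$,*
$$\|\widehat\eta_t-\eta\|_\infty\le K\sqrt{\ln(1/\delta')/t}.$$

Fix $\delta\in(0,1)$ and put
$$L=\ln(3n/\delta),\qquad\epsilon=(8K+14)\sqrt{L/T}.$$
Note that $L>4$. Let $\mathcal E$ be the event that
$$|\widehat\pi_t-\pi|\le\sqrt{L/t}\quad\text{and}\quad\|\widehat\eta_t-\eta\|_\infty\le K\sqrt{L/t}\qquad\text{for all }t\le n.$$
Hoeffding's inequality, Assumption 1 and a union bound give
$$\Pr(\mathcal E^c)\le n(2e^{-2L}+e^{-L})\le2ne^{-L}.\tag{2}$$

We begin with a single stage.

**Theorem 1 (One Stage of FOFO).** *Fix a stage $k$ and a deterministic $u\in\mathbb R$. Outside an event of probability at most $e^{-L}$, if $\mathcal E$ holds and $u\in I_k$, then*
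$$q(u)\,(\widehat\theta_k-u)\le\epsilon R_k.\tag{3}$$

**Remark:** This is the usual SGD estimate, and the simplification lies in the choice of $u$. If $q(u)=\epsilon$, then $\epsilon$ cancels and (3) reads $\widehat\theta_k\le u+R_k$. Since $R_k$ is the radius of the next stage, the next search interval cannot lie entirely to the right of $u$. Repeating this on both sides gives the main theorem.

**Theorem 2 (Convergence of FOFO).** *Suppose that Assumption 1 holds, $n>100$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$|q(\widehat\theta_m)|\le r_n:=8(K+2)\sqrt{\frac{\ln(3n/\delta)\log_2n}{n}}.$$
*On the same event, $|\widehat\theta_m-\theta_*|\le r_n/\sigma$ and*
$$Q(\widehat\theta_m)-Q(\theta_*)\le\frac{64(K+2)^2\ln(3n/\delta)\log_2n}{\sigma n}.$$

**Remark:** The last inequality is [7, Theorem 3]. The explicit bound at the end of the proof in [7] has the same order in $K$, $\sigma$, $n$ and $\delta$, logarithms included.

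The bound on $q$ also controls the final classifier $\widehat f(\mathbf x)=\mathbb I[\widehat\eta_n(\mathbf x)\ge\widehat\theta_m]$, which recovers [7, Theorem 4].

**Theorem 3 (F-measure Consistency).** *Under the conditions of Theorem 2, with probability at least $1-\delta$,*
$$F_*-F(\widehat f)\le5r_n/\pi.$$
*In particular, FOFO is F-measure consistent.*

**Extension to Other Metrics.** As noted in [7], the Jaccard coefficient equals $F/(2-F)$. This function of $F$ is increasing and $2$-Lipschitz on $[0,1]$. Hence, on the event of Theorem 3, the Jaccard coefficient of $\widehat f$ is within $10r_n/\pi$ of the optimum.

## 6 Conclusions

We have shown that FOFO behaves like a bisection method for the interval on which $|q|$ is below the noise level. This needs only the monotonicity of $q$, and it holds in the same form at every stage. The fast rate then follows from a deterministic inequality at the output, which explains why the algorithm does not need to know $\sigma$.

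---

# Supplementary Material

## A Missing Proofs

### A.1 Proof of Lemma 1

For $a<b$ we have $(\eta-a)_+-(\eta-b)_+=\int_a^b\mathbb I[\eta\ge s]\,ds$, so
$$q(b)-q(a)=\int_a^b(\pi+\rho_s)\,ds.$$
The integrand lies in $[\pi,2]$, which gives the first claim. Next, $q(0)=-\pi<0$, and $q(1/2)\ge0$ because $(\eta-\frac12)_+\le\eta/2$. Thus $\theta_*\in\mathcal W$.

On $\mathcal W$ the integrand is at least $\sigma$, so $|q(\theta)|\ge\sigma|\theta-\theta_*|$. By convexity, $Q(\theta)-Q(\theta_*)\le q(\theta)(\theta-\theta_*)\le q(\theta)^2/\sigma$. $\square$

### A.2 Proof of Theorem 1

Write $R=R_{k-1}$, $\gamma=\gamma_k$ and $d_\tau=\theta_\tau-u$. When $u\in I_k$, we have $|d_1|\le R$ and $|d_\tau|\le2R$ for all $\tau$. Let $G_\tau=\pi\theta_\tau-(\eta(\mathbf x_t)-\theta_\tau)_+$, where $t=(k-1)T+\tau$. Since $q$ is increasing,
$$q(u)d_\tau\le q(\theta_\tau)d_\tau=g_\tau d_\tau+(G_\tau-g_\tau)d_\tau+(q(\theta_\tau)-G_\tau)d_\tau.$$
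We sum each of the three terms over $\tau\le T$, on the event that $\mathcal E$ holds and $u\in I_k$.

*Descent.* Projection onto $I_k$ does not increase the distance to $u$, and $|g_\tau|\le1$. Hence $d_{\tau+1}^2\le d_\tau^2-2\gamma g_\tau d_\tau+\gamma^2$. Telescoping gives
$$\sum_\tau g_\tau d_\tau\le\frac{R^2}{2\gamma}+\frac{\gamma T}2\le2R\sqrt T\le R\sqrt{LT}.\tag{4}$$

*Bias.* On $\mathcal E$ we have $|G_\tau-g_\tau|\le(K+\frac12)\sqrt{L/\tau}$, because $0\le\theta_\tau\le\frac12$ and $t\ge\tau$. Since $\sum_{\tau\le T}\tau^{-1/2}\le2\sqrt T$,
$$\sum_\tau(G_\tau-g_\tau)d_\tau\le(4K+2)R\sqrt{LT}.\tag{5}$$

*Noise.* Both $I_k$ and $\theta_\tau$ are determined before example $t$ arrives. Given that past, $G_\tau$ has mean $q(\theta_\tau)$ and ranges in an interval of length at most $1$. So the variables $\mathbb I[u\in I_k]\,(q(\theta_\tau)-G_\tau)d_\tau$ are martingale differences bounded by $2R$; this involves no conditioning on $\mathcal E$. By Azuma's inequality, outside an event of probability at most $e^{-L}$, $u\in I_k$ implies
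$$\sum_\tau(q(\theta_\tau)-G_\tau)d_\tau\le2R\sqrt{2LT}\le3R\sqrt{LT}.\tag{6}$$

Finally, $|q|\le1$ on $\mathcal W$, so $q(u)d_{T+1}\le2R\le R\sqrt{LT}$. Adding this to (4)–(6) yields
$$(T+1)\,q(u)(\widehat\theta_k-u)\le(4K+7)R\sqrt{LT}.$$
Dividing by $T+1$ and using $R=2R_k$ gives (3). $\square$

### A.3 Proof of Theorem 2

By Lemma 1, there are deterministic real numbers $u_-<\theta_*<u_+$ with $q(u_\pm)=\pm\epsilon$. They need not lie in $\mathcal W$, but $u_+>0$ and $u_-<\frac12$. Apply Theorem 1 to both points at every stage. By (2), the event $\mathcal E$ and all $2m$ implications hold with probability at least $1-(2n+2m)e^{-L}\ge1-\delta$. On this event we claim that
$$u_--R_k\le\widehat\theta_k\le u_++R_k\qquad(k=0,\dots,m).\tag{7}$$

For $k=0$ this holds because $\widehat\theta_0=0$ and $R_0=\frac12$. Assume it for $k-1$. The upper bound is immediate unless $\widehat\theta_k>u_+$. In that case
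$$\min I_k=\max(0,\widehat\theta_{k-1}-R_{k-1})\le u_+<\widehat\theta_k\in I_k,$$
so $u_+\in I_k$, and (3) gives $\widehat\theta_k-u_+\le R_k$. Symmetrically, if $\widehat\theta_k<u_-$, then $u_-\le\min(\frac12,\widehat\theta_{k-1}+R_{k-1})=\max I_k$. So $u_-\in I_k$, and (3) gives $u_--\widehat\theta_k\le R_k$. This proves (7).

Since $q$ is increasing and $2$-Lipschitz, (7) and (1) imply
$$|q(\widehat\theta_m)|\le\epsilon+2R_m\le(8K+14)\sqrt{\frac{L\log_2n}n}+2\sqrt{\frac{2\log_2n}n}\le r_n.$$
Lemma 1 now gives the other two bounds. $\square$

### A.4 Proof of Theorem 3

Let $\eta_\theta=\mathbb I[\eta\ge\theta]$. For every classifier $f$ and every $\theta$, with expectations taken over $\mathbf x$ only,
$$(\pi+\mathbb Ef)\big(\theta-\tfrac12F(f)\big)=\pi\theta-\mathbb E[(\eta-\theta)f]=q(\theta)+\mathbb E\big[|\eta-\theta|\,\mathbb I[f\ne\eta_\theta]\big].\tag{8}$$
At $\theta=\theta_*$ the right side is nonnegative, and it vanishes for $f=\eta_{\theta_*}$. Hence $F_*=2\theta_*$.

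Now work on the event of Section A.3, and take $\theta=\widehat\theta_m$ and $f=\widehat f$. Wherever $\widehat f\ne\eta_\theta$, the threshold $\theta$ lies between $\eta$ and $\widehat\eta_n$. At such points $|\eta-\theta|\le K\sqrt{L/n}\le r_n/2$. Thus (8) gives
$$2\widehat\theta_m-F(\widehat f)\le3r_n/\pi.$$
Adding $2\theta_*-2\widehat\theta_m\le2r_n/\sigma\le2r_n/\pi$ proves the bound. With $\delta=1/n$ we have $r_n\to0$, and consistency follows. $\square$
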